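# Possibilistic networks: worst-case analysis of approximate *MAP* inference

Claude

*Autonomous unpublished manuscript*

## Abstract

*MAP* inference is *NP*-complete in possibilistic networks and $NP^{PP}$-complete in Bayesian networks, and it has been proposed to approximate the latter networks by the former. This paper determines how accurate such an approximation can be when one possibilistic network has to serve all *MAP* queries. The *loss* is the largest ratio between the probability of an optimal answer and that of a possibilistic answer. Over $n$ boolean variables, order-preserving probability-possibility transformations have worst-case loss $2^{n-1}$. The main result is that, with no restriction on the size of the network, the optimal worst-case loss is $(C+o(1))\varphi^n/\sqrt n$, where $\varphi$ is the golden ratio and $C\approx0.965$. For domains of fixed size $d$, the base becomes $\lambda=(1+\sqrt{4d-3})/2$. The same results hold for upper probabilities. We also give randomized polynomial-time transformations of Bayesian networks into possibilistic networks with auxiliary variables. One has loss at most $4\lambda^n/\delta$ with probability $1-\delta$, for each fixed evidence and all query sets at once. Another, for boolean variables, has loss $O(1.709^n)$ with high probability for all queries at once.

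## 1 Introduction

Possibilistic networks represent uncertainty with a directed acyclic graph and local possibility distributions. Levray, Benferhat and Tabia [12] showed that computing a maximum a posteriori explanation (*MAP*) in these networks is *NP*-complete, under both the min-based and the product-based semantics. The same problem is $NP^{PP}$-complete in Bayesian networks [15]. They conclude by suggesting that this gap be exploited, by replacing a probabilistic model with a possibilistic one.

The gap has a simple origin. A possibilistic *MAP* answer is always the restriction of a most plausible world. Once the evidence is given, a single world therefore answers the queries on all sets of variables. Probabilistic answers for different sets can disagree. This raises the following question:

> *How well can the best possibilistic network answer all the MAP queries of a given probabilistic model?*

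To our knowledge, this question has not been studied. Consider $n$ variables with $d$ values each, and let

$$\lambda=\frac{1+\sqrt{4d-3}}2 .$$

Thus $\lambda$ is the golden ratio $\varphi$ for $d=2$, and is close to $\sqrt d$ for large $d$. The usual transformations keep the probability order of the worlds, and they can be wrong by a factor arbitrarily close to $d^{n-1}$. We prove that giving up this order brings an exponential gain.

- Every probability measure, and every upper probability, has a possibility distribution with loss at most $\lambda^n$. For fixed $d$, the optimal worst-case loss is $(C_d+o(1))\lambda^n/\sqrt n$, with an explicit constant $C_d$. The upper bounds put no limit on the size of the network. The lower bound holds for networks of any size and structure.
- A Bayesian network with rational tables can be transformed, in randomized polynomial time, into a possibilistic network with auxiliary variables that reaches the optimal base. For each fixed evidence, with probability at least $1-\delta$, all query sets are answered with loss at most $4\lambda^n/\delta$.
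- For boolean variables, a variant has loss $O(1.709^n)$ for all evidences and query sets simultaneously, with probability at least $1-2/n$.

Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 defines the loss. Section 5 gives the combinatorial tools and the plan of the proofs. Section 6 determines the optimal loss, and Section 7 treats the polynomial-time transformations.

## 2 Background notions

Let $V=\{X_1,\dots,X_n\}$ be a set of variables with domain $D=\{0,\dots,d-1\}$, where $d\ge2$ is fixed. The elements of $\Omega=D^n$ are called *worlds*. We write $a=d-1$, so that

$$\lambda^2=\lambda+a,\qquad 1+a/\lambda=\lambda,\qquad \varphi\le\lambda<d. \tag{1}$$

A *term* $c$ is an instantiation of a set $\mathrm{var}(c)\subseteq V$. Its *size* $|c|$ is the number of variables in $\mathrm{var}(c)$. We identify a term with the set of worlds that satisfy it. The restriction of a world $\omega$ to $S\subseteq V$ is the term $\omega[S]$.

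A possibility distribution is a map $\pi:\Omega\to[0,1]$ with maximum 1. Its possibility measure is $\Pi(A)=\max_{\omega\in A}\pi(\omega)$. A possibilistic network attaches to each node of a directed acyclic graph one normalized distribution per instantiation of its parents. The joint distribution is the minimum of the local degrees in a min-based network, and their product in a product-based network. Every possibility distribution is represented by a network of either kind on a complete graph.

A *query* $(Q,e)$ consists of a term $e$, the evidence, and a nonempty set $Q\subseteq V\setminus\mathrm{var}(e)$. Its possibilistic *answers* are the instantiations $q$ of $Q$ that maximize $\Pi(q\wedge e)$. When $\Pi(e)>0$, these are also the maximizers of $\Pi(q\mid e)$, for both forms of conditioning [12, Proposition 1].

An *upper measure* is a monotone and subadditive function $\mu:2^\Omega\to[0,1]$ with $\mu(\emptyset)=0$ and $\mu(\Omega)=1$. Probability measures are upper measures. So is the upper probability $\mu(A)=\sup_{P\in\mathcal K}P(A)$ of a credal set $\mathcal K$, such as the one defined by a credal network. The *MAP* problem for $\mu$ is to maximize $\mu(q\wedge e)$. For credal sets, this is the version of *MAP* based on upper joint probabilities.

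## 3 Related works and motivations

### 3.1 Probability-possibility transformations

The classical transformations include $\pi(\omega)=P(\omega)/\max P$ and the transformation $\pi(\omega)=\sum\{P(\omega'):P(\omega')\le P(\omega)\}$ studied in [6]. Both are *order-preserving*: $P(\omega)>P(\omega')$ implies $\pi(\omega)>\pi(\omega')$.

Benferhat, Levray and Tabia study how transformations interact with reasoning operations and graphical models [3], and use them to approximate *MAP* inference in credal networks [4, 5]. Kuželka, Davis and Schockaert [11] encode Markov logic networks in possibilistic logic so as to preserve the most probable *complete* worlds. For queries that sum variables out, the only general guarantee we know of is the folklore factor $d^{n-1}$ recalled in Proposition 2.

### 3.2 Reducing summation to optimization

Random perturbations [9] and hashing [8] turn summation problems into optimization problems. In particular, Xue et al. [16] obtain a constant-factor approximation of probabilistic *MAP* with an *NP* oracle. Their encoding depends on the set of query variables, whereas we ask for one model that serves all such sets. Our lower bound shows that a constant factor is then out of reach.

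In Section 7 we divide a power of each probability by a random number with limited independence. This device comes from precision sampling in streaming algorithms [1, 10]. What is new here is its guarantee for all marginals simultaneously.

## 4 Approximate *MAP* inference in possibilistic networks

**Definition 1** *Let $\mu$ be an upper measure, $\pi$ a possibility distribution and $e$ a term with $\mu(e)>0$ and $|e|<n$. The loss of $\pi$ under $e$ is*

$$\rho_e(\mu,\pi)=\max_{Q}\ \max_{\hat q}\ \frac{\max_q\mu(q\wedge e)}{\mu(\hat q\wedge e)},$$

*where $\hat q$ ranges over the answers of $\pi$ to $(Q,e)$, and a zero denominator gives $\infty$. The loss of $\pi$ is $\rho(\mu,\pi)=\max_e\rho_e(\mu,\pi)$. The optimal worst-case loss is*

$$R_d(n)=\sup_\mu\ \min_\pi\ \rho(\mu,\pi).$$

For a probability measure, the fraction is also the ratio of the two posterior probabilities.

The definition covers networks with auxiliary variables and a fixed auxiliary evidence, since such a network induces a possibility distribution on $V$. It does not cover encodings that change with $Q$.

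Call $\omega$ a *best world* of $e$ if it maximizes $\pi$ over $e$. The following is immediate from the definition of $\Pi$.

**Proposition 1** *The answers of $\pi$ to $(Q,e)$ are the terms $\omega[Q]$, where $\omega$ is a best world of $e$.*

The next proposition gives the baseline.

**Proposition 2** *If $\pi$ is order-preserving for a probability measure $P$, then $\rho(P,\pi)\le d^{n-1}$. For every $\varepsilon>0$, there is a $P$ for which every order-preserving $\pi$ has loss at least $d^{n-1}/(1+\varepsilon)$.*

**Proof.**

★ A best world $\omega$ of $e$ is a most probable world of $e$. Each term $q\wedge e$ contains at most $d^{n-1}$ worlds. Hence $P(q\wedge e)\le d^{n-1}P(\omega)\le d^{n-1}P(\omega[Q]\wedge e)$.

★ Give weight $1+\varepsilon$ to $(0,\dots,0)$, weight 1 to each world with $X_1=1$, and weight 0 to the other worlds. Normalize, and query $X_1$ with empty evidence. The answer is $X_1=0$. ∎

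**Example 1** Let $n=d=2$, with $P(00)=0.4$, $P(10)=P(11)=0.3$ and $P(01)=0$. An order-preserving $\pi$ answers $X_1=0$ to the query on $X_1$, which has probability $0.4$ instead of $0.6$. Its loss is $3/2$.

## 5 Overview of the solution

### 5.1 Background on irredundant families of terms

For $0\le j\le m$, let

$$b(m,j)=\binom mj a^j,\qquad B(m,j)=\sum_{i\le j}b(m,i),\qquad \beta(m,j)=\frac{b(m,j)}{\Pr[\mathrm{Bin}(m,a/d)\ge j]}.$$

For every $0<x\le1$, we have

$$\beta(m,j)\le B(m,j)\le x^{-j}(1+ax)^m. \tag{2}$$

Indeed, let $Y\sim\mathrm{Bin}(m,a/d)$. Then $\beta(m,j)=d^m\Pr[Y=j]/\Pr[Y\ge j]$. Adding $\Pr[Y<j]$ to the numerator and to the denominator cannot decrease a fraction that is at most 1. So $\beta(m,j)\le d^m\Pr[Y\le j]=B(m,j)$. The second inequality is the binomial theorem.

A family of terms is *irredundant* if each term contains a *private* world, which lies in no other term of the family. We need weighted forms of two known bounds on such families. The first adapts the linear independence argument of Aharoni and Holzman (see [7, Proposition 2]). The second is Meshulam's bound [14] for terms of mixed sizes, and its proof follows the idea of Ellis [7].

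**Lemma 1** *Let $c_1,\dots,c_N$ be terms over a set $U$ of variables, such that each $c_i$ contains a world outside $c_1\cup\dots\cup c_{i-1}$. Let $g\ge0$ be a function on subsets of $U$ that is nonincreasing under inclusion. Then*

$$\sum_{i=1}^N g(\mathrm{var}(c_i))\le\sum_{T\subseteq U}a^{|T|}g(T).$$

**Proof.** Evaluating the indicator functions of the $c_i$ at the given worlds yields a triangular matrix with unit diagonal. These functions are therefore linearly independent.

Call a term *positive* if it assigns only nonzero values. There are $a^{|T|}$ positive terms on each set $T$. Since $\mathbf 1[X=0]=1-\sum_{v\ne0}\mathbf 1[X=v]$, the indicator of $c_i$ is a linear combination of indicators of positive terms on subsets of $\mathrm{var}(c_i)$.

The matrix of coefficients has rank $N$, so it has a nonzero $N\times N$ minor. A nonzero summand in the expansion of this minor gives distinct positive terms $p_1,\dots,p_N$ with $\mathrm{var}(p_i)\subseteq\mathrm{var}(c_i)$. It remains to sum the inequalities $g(\mathrm{var}(c_i))\le g(\mathrm{var}(p_i))$. ∎

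**Lemma 2** *Every irredundant family $\mathcal F$ of terms over $m$ variables satisfies $\sum_{c\in\mathcal F}1/\beta(m,|c|)\le1$.*

**Proof.** Choose a private world $z_c$ for each $c$. Draw, independently and uniformly, a world $x$ and an ordering of the variables. Let $I_c$ be the position of the last variable of $\mathrm{var}(c)$, with $I_c=0$ if $|c|=0$. Let $A_c$ be the event that $x$ and $z_c$ agree on the first $I_c$ variables.

★ These events are disjoint. If $A_c$ and $A_{c'}$ both occur and $I_{c'}\le I_c$, then $z_c$ agrees with $z_{c'}$ on $\mathrm{var}(c')$. So $z_c\in c'$, and hence $c=c'$.

★ For $j=|c|\ge1$,

$$\Pr[A_c]=\sum_{i=j}^m\frac{\binom{i-1}{j-1}}{\binom mj}\,d^{-i}=\frac1{b(m,j)}\sum_{i=j}^m\binom{i-1}{j-1}\Big(\frac ad\Big)^j\Big(\frac1d\Big)^{i-j}.$$

The last sum is the probability that the $j$-th success occurs within $m$ trials of success probability $a/d$. So $\Pr[A_c]=1/\beta(m,j)$. For $j=0$, both sides equal 1. ∎

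### 5.2 Description of the solution

The proofs proceed in four steps.

- We exhibit a probability measure under which every world gives a poor answer to some query (Section 6.1).
- We rank each world by its least probable restriction, with a correction for the size of that restriction. Lemma 2 bounds the loss of this ranking by $\lambda^n$ (Section 6.2).
- We adjust the correction so that the two bounds meet, including the constant (Section 6.3).
- This ranking involves exponentially many marginals. To avoid them, we use Lemma 1 to show that a world drawn according to $P^2$ is usually almost as good, and we encode random perturbations in a small network (Section 7).

We set

$$\theta=1-\frac1\lambda=\frac a{\lambda^2},\qquad \kappa=\frac\theta{1+\theta},\qquad C_d=\sqrt{\frac{\lambda(2\lambda-1)}{2\pi(\lambda-1)}}=\frac1{\sqrt{2\pi\theta(1-\theta)(1-\kappa)}}.$$

In the expression $2\pi$, the letter $\pi$ is the usual number. We will use the identities

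$$\kappa=\theta(1-\kappa),\qquad b(m,j)=\lambda^{m+j}\Pr[\mathrm{Bin}(m,\theta)=j]. \tag{3}$$

We also use the local limit theorem. It says that $\max_j\Pr[\mathrm{Bin}(m,\theta)=j]\sim(2\pi\theta(1-\theta)m)^{-1/2}$, and that the same estimate holds at each $j=\theta m+O(1)$.

## 6 Analysis of the optimal loss

### 6.1 A lower bound for all possibilistic networks

**Definition 2** *For $1\le k\le n/2$, let $P_{n,k}$ be the uniform probability measure on the worlds with exactly $k$ nonzero values.*

**Theorem 1** *Every possibility distribution has loss at least $b(n-k,k)$ for $P_{n,k}$, already with empty evidence. For $k=\lfloor\kappa n\rfloor$, this bound is $(C_d+o(1))\lambda^n/\sqrt n$.*

**Proof.** Let $\omega$ be a best world of $\Omega$. If $P_{n,k}(\omega)=0$, the query $Q=V$ gives an infinite loss.

Otherwise, let $Q$ be the set of the $k$ variables that are nonzero in $\omega$. The answer $\omega[Q]$ contains exactly one world of positive probability. The all-zero instantiation of $Q$ contains $b(n-k,k)$ such worlds.

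For $k=\lfloor\kappa n\rfloor$, we have $k=\theta(n-k)+O(1)$ and $n-k\sim(1-\kappa)n$. The estimate follows from (3) and the local limit theorem. ∎

**Example 2** Let $d=2$, $n=6$ and $k=2$. If $110000$ is a best world, the query on $\{X_1,X_2\}$ returns $11$, of probability $1/15$. The instantiation $00$ has probability $6/15$. All fifteen worlds of positive probability fail in the same way.

The exponential loss persists for very simple networks, and for very small query sets.

**Proposition 3**

1. *For every $1<\lambda'<\lambda$, there is an $n_0$ with the following property. For every multiple $n$ of $n_0$, some Bayesian network on $n$ variables, with connected components of at most $n_0$ nodes, forces every $\pi$ to have loss at least $\lambda'^{\,n}$ with empty evidence.*
2. *For $d=2$, some probability measure forces every $\pi$ to have loss $\Omega(\varphi^n/\sqrt n)$ on queries with $|Q|=1$.*

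**Proof.**

★ Choose $n_0$ and $k$ with $b(n_0-k,k)\ge\lambda'^{\,n_0}$, and take $n/n_0$ independent copies of $P_{n_0,k}$. Apply the proof of Theorem 1, again with $Q$ the set of nonzero variables of a best world. The ratios of the copies multiply.

★ Let $m=n-1$ and $k=\lfloor\kappa m\rfloor$. Let $P$ be uniform on the worlds of two kinds: those with $X_n=0$ and exactly $k$ ones among $X_1,\dots,X_m$, and those with $X_n=1$ and exactly $k$ zeros among them. Let $\omega$ be a best world of $\Omega$. It is then a best world of every term that contains it.

If $P(\omega)=0$, take the least $i$ with $P(\omega[\{X_1,\dots,X_i\}])=0$. The query on $X_i$ with evidence $\omega[\{X_1,\dots,X_{i-1}\}]$ gives an infinite loss.

Otherwise, assume by symmetry that $X_n=0$ in $\omega$. Query $X_n$, with the $k$ ones of $\omega$ as evidence. The answer $X_n=0$ is supported by one world, whereas $X_n=1$ is supported by $\binom{m-k}k=\Omega(\varphi^n/\sqrt n)$ worlds. ∎

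### 6.2 From upper measures to possibility distributions

**Definition 3** *Let $w(0)\ge w(1)\ge\dots\ge w(n)>0$. The possibility distribution associated with $\mu$ and $w$ is $\pi_w=\Phi/\max\Phi$, where*

$$\Phi(\omega)=\min_{S\subseteq V}\frac{\mu(\omega[S])}{w(|S|)}.$$

By subadditivity some world has positive measure, and by monotonicity $\Phi$ is positive at that world. So $\pi_w$ is well defined.

**Theorem 2** *For every upper measure $\mu$,*

$$\rho(\mu,\pi_w)\le\max_{s+j\le n}\ \beta(n-s,j)\,\frac{w(j)}{w(s)}. \tag{4}$$

*In particular, $w(s)=\lambda^{-s}$ gives $\rho(\mu,\pi_w)\le\lambda^n$.*

**Proof.** For a term $c$ of size $s$, write $m=n-s$ and $\Phi(c)=\max_{\omega\in c}\Phi(\omega)$. We claim that

$$w(s)\,\Phi(c)\ \le\ \mu(c)\ \le\ \Phi(c)\max_{0\le j\le m}\beta(m,j)\,w(j). \tag{5}$$

★ The left inequality follows by taking $S=\mathrm{var}(c)$ in Definition 3.

★ For each $\omega\in c$, choose a set $S_\omega$ that attains the minimum in $\Phi(\omega)$. The set $c\cap\omega[S_\omega]$ can be viewed as a term over the $m$ variables outside $\mathrm{var}(c)$, of some size $j\le|S_\omega|$. Since $\mu$ is monotone and $w$ is nonincreasing, its measure is at most

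$$\mu(\omega[S_\omega])=\Phi(\omega)\,w(|S_\omega|)\le\Phi(c)\,w(j).$$

These terms cover $c$. Extract a minimal subcover, with sizes $j_1,\dots,j_N$. It is irredundant, so subadditivity and Lemma 2 give

$$\mu(c)\le\Phi(c)\sum_i w(j_i)=\Phi(c)\sum_i\frac{\beta(m,j_i)\,w(j_i)}{\beta(m,j_i)}\le\Phi(c)\max_j\beta(m,j)\,w(j).$$

This proves (5).

★ Let $\hat q$ be an answer to $(Q,e)$, and let $q$ be any instantiation of $Q$. The terms $q\wedge e$ and $\hat q\wedge e$ have the same size $s$, and $\Phi(q\wedge e)\le\Phi(\hat q\wedge e)$. Apply the right inequality of (5) to the first term and the left inequality to the second. This gives (4).

★ Taking $x=1/\lambda$ in (2) and using (1), we get $\beta(n-s,j)\lambda^{-j}\le\lambda^{n-s}$. So (4) is at most $\lambda^n$ when $w(s)=\lambda^{-s}$. ∎

**Example 3** Let us continue Example 1, with $w(s)=\varphi^{-s}$. We find

$$\Phi(10)=0.3\varphi^2\approx0.79,\quad \Phi(00)=0.4\varphi\approx0.65,\quad \Phi(11)=0.3\varphi\approx0.49,\quad \Phi(01)=0.$$

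The most probable world $00$ is no longer ranked first. The loss falls from $3/2$ to $4/3$.

### 6.3 Matching the lower bound

**Theorem 3** *For fixed $d\ge2$ and $n\to\infty$,*

$$R_d(n)=(C_d+o(1))\,\frac{\lambda^n}{\sqrt n}.$$

*The same estimate holds if the supremum defining $R_d(n)$ is restricted to probability measures.*

**Proof.** The lower bound is Theorem 1. For the upper bound, let $n\ge5$, so that $n^{-1/2}\le\ln\lambda$. Put $\varepsilon=n^{-3/4}$ and

$$w(s)=\lambda^{-s}\exp\big(\varepsilon\,|s-\kappa n|\big).$$

This function is nonincreasing because $\varepsilon\le\ln\lambda$.

Fix $s$ and $j$ with $s+j\le n$. Write $m=n-s$, $y=|j-\theta m|$ and $z=|s-\kappa n|$. By (3),

$$F:=\frac{\beta(m,j)}{\lambda^{m+j}}=\frac{\Pr[\mathrm{Bin}(m,\theta)=j]}{\Pr[\mathrm{Bin}(m,a/d)\ge j]}. \tag{6}$$

Also by (3), $\theta m-\kappa n=\theta(\kappa n-s)$, so $|j-\kappa n|\le y+\theta z$. Since $1-\theta=1/\lambda$, we obtain

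$$\beta(m,j)\frac{w(j)}{w(s)}\le\lambda^nG,\qquad\text{where } G=F\exp\big(\varepsilon y-\varepsilon z/\lambda\big).$$

By (4), it suffices to show that $G\le(C_d+o(1))/\sqrt n$, uniformly in $s$ and $j$.

★ Assume that $y>n^{2/3}$ or $z>n^{5/6}$. Apply (2) with $x=\exp(\eta)/\lambda\le1$, where $\eta=\pm n^{-1/2}$ has the sign of $j-\theta m$. Together with Hoeffding's lemma, this gives

$$F\le\exp(-\eta j)\big(1-\theta+\theta\exp\eta\big)^m\le\exp\Big(-\eta(j-\theta m)+\frac{m\eta^2}8\Big)\le\exp\Big(\frac18-\frac y{\sqrt n}\Big).$$

Hence

$$G\le\exp\Big(\frac18-(n^{-1/2}-\varepsilon)\,y-\frac{\varepsilon z}\lambda\Big)\le\exp\big(-\Omega(n^{1/12})\big)=o(1/\sqrt n).$$

★ Assume that $y\le n^{2/3}$ and $z\le n^{5/6}$. Then $\varepsilon y=o(1)$, $m=(1-\kappa+o(1))n$ and $j/m=\theta+o(1)$. Since $\lambda<d$, we have $\theta<a/d$. By Chebyshev's inequality, the denominator of (6) is therefore $1-o(1)$. By the local limit theorem, its numerator is at most $(1+o(1))(2\pi\theta(1-\theta)m)^{-1/2}$. So $G\le(C_d+o(1))/\sqrt n$. ∎

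## 7 Analysis of polynomial-time transformations

In this section, $P$ is the joint distribution of a Bayesian network over $V$ with explicit rational tables.

### 7.1 Definition of the perturbed possibilistic network

The construction has three parameters: an exponent $\alpha\in\{1,2\}$, a power of two $H$, and an integer $t\ge2$.

Encode the worlds as distinct elements of a binary finite field with at least $\max(d^n,H)$ elements. Draw a uniformly random polynomial of degree less than $t$ over this field. Let $h(\omega)-1$ be the integer formed by the first $\log_2H$ bits of its value at $\omega$. The numbers $h(\omega)$ are uniform in $\{1,\dots,H\}$ and $t$-wise independent. Set

$$\psi(\omega)=\frac{P(\omega)^\alpha}{h(\omega)},\qquad\Psi(\omega)=H\psi(\omega),\qquad\Psi(c)=\max_{\omega\in c}\Psi(\omega).$$

The function $\psi$ is computable in polynomial time. Its positive values lie in $[2^{-J},1]$, for a polynomially bounded integer $J$. So we can build in polynomial time a boolean circuit of fan-in two that reads $\omega$ and has outputs $Y_0,\dots,Y_J,Y_\infty$, as follows. The output $Y_i$ is true when $2^{-i-1}<\psi(\omega)\le2^{-i}$, and $Y_\infty$ is true when $\psi(\omega)=0$.

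**Definition 4** *The network $\mathcal{PN}(\alpha,H,t)$ has the following nodes.*

1. ***Original variables.*** *Each $X_i$ is a root, and all its values have degree 1.*
2. ***The circuit.*** *Each input bit and each gate is a boolean node. As in [12, Definition 6], its correct value given its parents has degree 1, and the other value has degree 0.*
3. ***The levels.*** *Each $Y_i$ has a boolean child $Z_i$ with $\pi(z_i\mid y_i)=2^{-i}$, where $2^{-\infty}=0$. All other entries of its table are 1.*
4. ***The output.*** *Further binary gates compute the conjunction $O$ of the $Z_i$. Its true value is denoted by $o$.*

*A query $(Q,e)$ is submitted to this network as $(Q,e\wedge o)$.*

The network is normalized, and each node has at most two parents. It is built in time polynomial in $t$, $\log H$ and the size of the Bayesian network.

Given $\omega$ and $o$, exactly one instantiation of the auxiliary variables respects all gates. It uses at most one table entry different from 1. So under both the min-based and the product-based chain rule,

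$$\psi(\omega)\le\Pi(\omega\wedge o)\le2\psi(\omega).$$

Let $\pi_h(\omega)=\Pi(\omega\wedge o)/\Pi(o)$ be the induced distribution on $\Omega$. Then

$$\text{every best world $\omega$ of a term $e$ satisfies }\ \Psi(\omega)\ge\Psi(e)/2. \tag{7}$$

We also record two facts about a threshold $\tau>0$. If $P(\omega)^\alpha\ge\tau$, then $\Psi(\omega)\ge\tau$ surely. Otherwise, $\Pr[\Psi(\omega)\ge\tau]=\lfloor HP(\omega)^\alpha/\tau\rfloor/H$, and so

$$\frac{P(\omega)^\alpha}\tau-\frac1H\ \le\ \Pr[\Psi(\omega)\ge\tau]\ \le\ \frac{P(\omega)^\alpha}\tau. \tag{8}$$

The right inequality holds in both cases.

### 7.2 The optimal base for each evidence

Fix a term $e$ with $P(e)>0$. Let $U=V\setminus\mathrm{var}(e)$ and $m=|U|\ge1$. For $Q\subseteq U$, and for $\omega\in e$ with $P(\omega)>0$, define

$$M(Q)=\max_qP(q\wedge e),\qquad L(\omega)=\max_{Q\subseteq U}\frac{M(Q)}{P(\omega[Q]\wedge e)},\qquad W=\sum_{\omega\in e}P(\omega)^2.$$

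Thus $L(\omega)$ is the loss incurred by answering every query with evidence $e$ from the world $\omega$. The next lemma says that its root mean square is at most $\lambda^m$ when $\omega$ is drawn with probability $P(\omega)^2/W$.

**Lemma 3** $\displaystyle\sum_{\omega\in e,\ P(\omega)>0}P(\omega)^2L(\omega)^2\ \le\ \sum_{T\subseteq U}a^{|T|}M(T)^2\ \le\ \lambda^{2m}W.$

**Proof.**

★ For the first inequality, list the terms $c$ over $U$ with $P(c\wedge e)>0$ in nonincreasing order of $r(c)=M(\mathrm{var}(c))/P(c\wedge e)$. Assign each world $\omega\in e$ of positive probability to the first term $c$ that contains it. Then $L(\omega)=r(c)$.

The probabilities of the worlds assigned to $c$ sum to at most $P(c\wedge e)$, so their squares sum to at most $P(c\wedge e)^2$. These worlds therefore contribute at most $M(\mathrm{var}(c))^2$ to the left-hand side. The terms that receive a world satisfy the hypothesis of Lemma 1, and $g=M^2$ is nonincreasing. The first inequality follows.

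★ For a function $f:D^m\to[0,\infty)$, let $M_f(T)$ be the largest sum of $f$ over a term on $T$. We prove by induction on $m$ that

$$\sum_Ta^{|T|}M_f(T)^2\le\lambda^{2m}\sum_xf(x)^2.$$

The case $m=0$ is trivial. For $m\ge1$, let $X$ be the last variable, and put $f^+(x)=\sum_vf(x,v)$ and $f^\vee(x)=\max_vf(x,v)$. For $T$ not containing $X$, we have $M_f(T)=M_{f^+}(T)$ and $M_f(T\cup\{X\})\le M_{f^\vee}(T)$. By induction, the left-hand side is at most

$$\lambda^{2(m-1)}\sum_{x\in D^{m-1}}\big(f^+(x)^2+a\,f^\vee(x)^2\big).$$

Fix $x$. Let $u=f^\vee(x)$, and let $u'$ be the Euclidean norm of the other $a$ values $f(x,v)$. By Cauchy–Schwarz, $f^+(x)\le u+\sqrt a\,u'$. Hence

$$f^+(x)^2+a\,u^2\le\left\|\begin{pmatrix}1&\sqrt a\\ \sqrt a&0\end{pmatrix}\begin{pmatrix}u\\u'\end{pmatrix}\right\|^2\le\lambda^2(u^2+u'^2)=\lambda^2\sum_vf(x,v)^2,$$

because this symmetric matrix has eigenvalues $\lambda$ and $1-\lambda$. This completes the induction. Taking for $f$ the restriction of $P$ to $e$ gives the second inequality. ∎

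**Theorem 4** *Let $\pi_h$ be induced by $\mathcal{PN}(2,H,2)$, where $H$ is the least power of two with $H\ge d^n$. For every term $e$ with $P(e)>0$ and $|e|<n$, and every $0<\delta<1$,*

$$\Pr\Big[\rho_e(P,\pi_h)\le\frac{4\lambda^{\,n-|e|}}\delta\Big]\ge1-\delta.$$

*The network depends neither on $e$ nor on $\delta$.*

**Proof.** Let $K=1+2/\delta\le3/\delta$, $\tau=W/K$ and $\Lambda=4\lambda^m/\delta$.

★ Let $N$ be the number of worlds $\omega\in e$ with $\Psi(\omega)\ge\tau$. Either $N\ge1$ surely, or (8) gives $\mathbb EN\ge K-d^n/H\ge2/\delta$. In the second case, pairwise independence gives $\mathrm{Var}\,N\le\mathbb EN$. By Chebyshev's inequality, $\Pr[N=0]\le\delta/2$.

★ By (8) and Lemma 3, the probability that some $\omega\in e$ has both $\Psi(\omega)\ge\tau/2$ and $L(\omega)>\Lambda$ is at most

$$\frac2\tau\sum_{L(\omega)>\Lambda}P(\omega)^2\le\frac{2K}W\cdot\frac{\lambda^{2m}W}{\Lambda^2}\le\frac{3\delta}8.$$

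★ Suppose that neither event occurs. By (7), every best world $\omega$ of $e$ has $\Psi(\omega)\ge\tau/2$, and hence $L(\omega)\le\Lambda$. Proposition 1 gives $\rho_e(P,\pi_h)\le\Lambda$. ∎

Theorem 1 applies to every outcome of a randomized transformation. So for fixed $\delta$ and empty evidence, Theorem 4 is optimal up to a factor $O(\sqrt n)$. By Proposition 3, the base $\lambda$ cannot be lowered even for Bayesian networks of linear size.

### 7.3 A guarantee for all evidences at once

Theorem 4 allows the network to fail on some evidences. For boolean variables, we now exclude this, at the price of a larger base.

We use the following inequality of Bellare and Rompel [2]. Let $t\ge4$ be even, and let $N$ be a sum of $t$-wise independent variables with values in $[0,1]$ and total mean $\nu$. Then, for every $A>0$,

$$\Pr\big[|N-\nu|\ge A\big]\le8\Big(\frac{t\nu+t^2}{A^2}\Big)^{t/2}. \tag{9}$$

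Let $\gamma=0.227$. A direct computation gives

$$\gamma^{-\gamma}(1-\gamma)^{-(1-\gamma)}<2^{1-\gamma}<1.709. \tag{10}$$

**Theorem 5** *Let $d=2$, $s_0=\lceil\gamma n\rceil$, $H=2^{n-s_0}$ and $t=2n+4$. Let $\pi_h$ be induced by $\mathcal{PN}(1,H,t)$. With probability at least $1-2/n$,*

$$\rho(P,\pi_h)\le44\,t\,n^2\,2^{(1-\gamma)n}=O(1.709^n).$$

**Proof.** Put $u_s=\max(1,2^{s_0-s})$.

★ *No term is much underrated.* Let $c$ be a term of size $s$ with $P(c)>0$, and let $\tau=P(c)/(11tu_s)$. Let $N$ count the worlds of $c$ with $\Psi(\omega)\ge\tau$. Either $N\ge1$ surely, or (8) gives

$$\nu=\mathbb EN\ge11tu_s-2^{n-s}/H\ge10t.$$

In the second case, (9) with $A=\nu$ gives $\Pr[N=0]\le8(0.11)^{t/2}\le8\cdot3^{-t}$. There are $3^n$ terms, and $8\cdot3^{n-t}\le1/n$. So, with probability at least $1-1/n$, every term $c$ satisfies

$$\Psi(c)\ge\frac{P(c)}{11\,t\,u_{|c|}}. \tag{11}$$

★ *No short term is much overrated.* Fix $s<s_0$, and let $p_s(\omega)=\min_{|S|=s}P(\omega[S])$. List the terms of size $s$ by nondecreasing probability. Assign each world of positive probability to the first term $c$ that contains it, so that $p_s(\omega)=P(c)$.

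The worlds assigned to one term contribute at most 1 to $\sum_\omega P(\omega)/p_s(\omega)$. By Lemma 1 with $g(T)=\mathbf 1[|T|\le s]$, at most $B(n,s)$ terms receive a world. Hence

$$\sum_{P(\omega)>0}\frac{P(\omega)}{p_s(\omega)}\le B(n,s).$$

By (8), the probability that some world of positive probability has $\Psi(\omega)\ge n^2B(n,s)\,p_s(\omega)$ is at most $1/n^2$. We take a union bound over $s<s_0$. With probability at least $1-1/n$, every term $c$ of size less than $s_0$ then satisfies

$$\Psi(c)\le n^2B(n,|c|)\,P(c). \tag{12}$$

★ *Bounding the loss.* Assume (11) and (12). Let $\hat q$ be an answer to $(Q,e)$, let $q$ be any instantiation of $Q$, and let $s=|Q|+|e|$. By (7) and (11),

$$P(q\wedge e)\le22\,t\,u_s\,\Psi(\hat q\wedge e).$$

If $s\ge s_0$, then $u_s=1$ and $\Psi(\hat q\wedge e)\le H\,P(\hat q\wedge e)$. The ratio is at most $22tH\le22t\,2^{(1-\gamma)n}$.

If $s<s_0$, then $s<\gamma n$, and (12) bounds the ratio by $22tn^2\,2^{s_0-s}B(n,s)$. Apply (2) with $x=\gamma/(1-\gamma)<1/2$. Since $x^{-\gamma}(1+x)$ is the left-hand side of (10), we get

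$$2^{s_0-s}B(n,s)\le2\,(2x)^{\gamma n-s}\big(x^{-\gamma}(1+x)\big)^n\le2\cdot2^{(1-\gamma)n}.$$

The stated bound follows in both cases. ∎

## 8 Conclusions

Possibilistic *MAP* inference is cheaper than its probabilistic counterpart because one world answers every query set. We have determined the worst-case price of this property. Over $n$ boolean variables, it is asymptotic to $C_2\varphi^n/\sqrt n$, both for probability measures and for upper probabilities. Hence no query-independent transformation into possibilistic networks has a subexponential guarantee. On the other hand, order preservation is exponentially far from optimal for this task. For Bayesian networks, the optimal base is reached for each fixed evidence by a randomized polynomial-time construction.

Two questions remain open. The first is whether networks of polynomial size can reach the base $\varphi$ for all evidences simultaneously. Theorems 1 and 5 place the best base between $1.618$ and $1.709$. The second is whether the constructions of Section 7 have counterparts for credal networks, for which we have only proved the existence results of Section 6.
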